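# Critical discount factors for Anderson accelerated value iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Anderson accelerated value iteration (A2VI) applies the Bellman operator to a residual-minimizing affine combination of the last $k$ values. We study when it converges globally if the weights lie in $[-m,m]$, $m>1$, and no rejection step is used. Let $L=km-1$ for even $k$ and $L=(k-1)m+1$ for odd $k$. For Euclidean minimization and every $k\ge2$, the critical discount factor is exactly $1/L$. Below it, A2VI converges on every finite Markov decision process (MDP). Above it, we construct a finite MDP with a unique optimal policy and an initial value from which A2VI diverges geometrically. For sup-norm minimization and fixed $k\ge3$, the critical discount factor has order $m^{-1/2}$. The matching example has $3k+1$ states and cycles under every norm. It also shows that unconstrained A2VI with $k\ge3$ can fail at every discount factor.

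**Keywords** reinforcement learning, value iteration, Anderson acceleration, global convergence, lower bounds

## 1 Introduction

Many reinforcement learning algorithms are built on value iteration (VI), which converges from every initial value at the rate of the discount factor $\gamma$ [1]. Anderson mixing [2] combines several past iterates and often reduces the number of iterations considerably [3, 4].

Li [4] proposed A2VI, which mixes the past values first and applies the Bellman operator afterwards. Theorem 1 of [4] gives local convergence when the optimal policy is unique and the weights satisfy the boxing constraint $|\alpha_i|\le m$. Its proof minimizes the residual in the sup norm, although the algorithm allows any norm. The global theorems of [4] require a rejection step, and convergence in general is left open there.

In this paper, we determine for which discount factors the boxing constraint alone gives global convergence. Let $L$ be the largest $\ell_1$ norm of a feasible weight vector.

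- In the Euclidean norm, the critical discount factor equals $1/L$ for all $k\ge2$ and $m>1$ (Theorems 1 and 2). Arbitrary feasible weights already converge below $1/L$, so least squares does not enlarge the safe range.
- In the sup norm, it has order $m^{-1/2}$ for each fixed $k\ge3$ (Theorems 1 and 3). No other norm gives a better order.

The counterexamples are the main contribution. Bad weights are easy to write down, but the algorithm must be made to select them forever on one finite MDP. A single unstable alternating mode does not suffice, because its residuals are collinear and the algorithm cancels them. The construction must also respect the monotonicity and convexity of the Bellman operator and the initial VI steps.

## 2 Preliminaries

### 2.1 Bellman operators

For a finite MDP with discount factor $\gamma\in(0,1)$, let $\Gamma(v)=\max_\pi(r_\pi+\gamma P_\pi v)$ and $B(v)=\Gamma(v)-v$. The operator $\Gamma$ is a $\gamma$-contraction in the sup norm, with fixed point $v^*$.

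Call a map on $\mathbb R^n$ *admissible* if each coordinate is a maximum of finitely many functions
$$r+\sum_s c_sv(s),\qquad c_s\ge0,\quad \sum_sc_s\le\gamma,$$
of which exactly one has $r=0$ and the others have $r<0$.

**Lemma 1.** Every admissible map is the Bellman operator of an MDP with one additional absorbing state, restricted to the values that vanish at that state. This MDP has $v^*=0$ and a unique optimal policy.

*Proof.* Each affine function defines an action with reward $r$ and transition probabilities $c_s/\gamma$. Send the remaining probability to an absorbing state with reward zero. Equalize the numbers of actions by adding copies of the zero-reward actions with reward $-1$. Then $\Gamma(0)=0$, and each state has one greedy action at $0$. ∎

The value and residual of the absorbing state stay zero in all our examples, so we omit that coordinate.

### 2.2 Anderson accelerated value iteration

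Fix $k\ge2$ and $m>1$, and let $K_m=\{\alpha\in\mathbb R^k:\sum_i\alpha_i=1,\ |\alpha_i|\le m\}$. A2VI [4, Algorithm 1] sets $v^{(t)}=\Gamma(\tilde v^{(t)})$. The *mixed point* is $\tilde v^{(t)}=v^{(t-1)}$ for $1\le t<k$. For $t\ge k$,
$$\tilde v^{(t)}=\sum_{i=1}^k\alpha_i^{(t)}v^{(t-i)},\qquad \alpha^{(t)}\in\operatorname*{argmin}_{\alpha\in K_m}\Big\|\sum_{i=1}^k\alpha_iB(v^{(t-i)})\Big\|.\tag{1}$$
The indices $t-k,\dots,t-1$ form *window* $t$. The unconstrained algorithm drops the bounds $|\alpha_i|\le m$.

If $\alpha\in K_m$ has $p$ positive and $n$ negative entries, then $\|\alpha\|_1\le\min\{2pm-1,\,2nm+1\}$. Since $p+n\le k$, we obtain
$$L:=\max_{\alpha\in K_m}\|\alpha\|_1=\begin{cases}km-1,&k\text{ even},\\ (k-1)m+1,&k\text{ odd}.\end{cases}$$
The maximum is attained at the vertex $\alpha^*$ with $\alpha_i^*=(-1)^{k-i}m$ for $i\ge2$. Its first entry is $1-m$ for even $k$ and $1$ for odd $k$. Thus its signs alternate, and $0<|\alpha_1^*|<m$.

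The *critical discount factor* $\gamma_c$ is the infimum of the $\gamma$ for which some finite MDP and initial value admit a run that does not converge to $v^*$. If there is no such $\gamma$, we set $\gamma_c=1$.

## 3 Sufficient conditions for global convergence

**Theorem 1.** For every finite MDP, every initial value and every $t\ge k$,
$$\|v^{(t)}-v^*\|_\infty\le q\max_{1\le i\le k}\|v^{(t-i)}-v^*\|_\infty$$
holds with

(i) $q=\gamma L$, for any norm in (1);

(ii) $q=\gamma+\gamma^2(L+1)$, for the sup norm;

(iii) $q=\gamma(1+3\gamma)/(1-\gamma)$, for the sup norm and $k=2$, with or without the boxing constraint.

In each case $q<1$ implies global linear convergence.

*Proof.* Part (i) follows from contraction and the triangle inequality. For (ii), write
$$\tilde v^{(t)}-v^*=\sum_i\alpha_i^{(t)}\big(\Gamma(v^{(t-i)})-v^*\big)-\sum_i\alpha_i^{(t)}B(v^{(t-i)}).$$
The first sum has norm at most $\gamma L$ times the largest error in the window. Put $e=\|v^{(t-1)}-v^*\|_\infty$. Since $(1,0,\dots,0)$ is feasible, the second sum has norm at most $\|B(v^{(t-1)})\|_\infty\le(1+\gamma)e$. Applying $\Gamma$ gives (ii).

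For (iii), minimality gives $|\alpha_2^{(t)}|\,\|B(v^{(t-2)})-B(v^{(t-1)})\|_\infty\le2(1+\gamma)e$. Moreover,
$$\|\Gamma(u)-\Gamma(v)\|_\infty\le\tfrac{\gamma}{1-\gamma}\|B(u)-B(v)\|_\infty$$
for all $u,v$. The first sum therefore has norm at most $\gamma e+2\gamma(1+\gamma)e/(1-\gamma)$. Add $(1+\gamma)e$ and multiply by $\gamma$. ∎

## 4 Theoretical analysis in the Euclidean norm

In this section we show that the range in Theorem 1(i) cannot be enlarged for least squares. Assume $\gamma L>1$. Fix $\mu\in(1,m)$ and prescribe feasible weights in three phases:
$$\alpha^{(t)}=\begin{cases}(m,0,\dots,0,1-m),&k\le t<2k,\\ (1-\mu,0,\dots,0,\mu),&2k\le t<3k,\\ \alpha^*,&t\ge3k.\end{cases}\tag{2}$$
We call the iteration with these weights the *scheduled run*. We will build an MDP on which it diverges and on which (2) is the unique solution of (1) at every step.

There are four groups of states. An *amplifier* grows under $\alpha^*$. *Sensors* are convex functions of the amplifier, and their residuals eventually force the choice $\alpha^*$. A *controller*, driven by a finite *clock*, forces the weights until the sensors take over.

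### 4.1 Forcing the extreme weights

Let $H=\{\beta\in\mathbb R^k:\sum_i\beta_i=0\}$. For a sequence $f=(f_t)$ of Euclidean vectors, define a linear functional on $H$ by
$$G_t[f](\beta)=\Big\langle\sum_i\alpha_i^{(t)}f_{t-i},\ \sum_i\beta_if_{t-i}\Big\rangle .$$
When $f$ is the residual sequence, this is half the derivative of the squared objective in (1). It is additive over groups of states.

Let $\mathcal C$ be the set of functionals that are positive at $\alpha-\alpha^*$ for every $\alpha\in K_m\setminus\{\alpha^*\}$. Since $\alpha^*$ is a vertex of a polytope, $\mathcal C$ is a nonempty open convex cone. By convexity, $\alpha^{(t)}$ is the unique minimizer in either of the following cases:

- $t\ge3k$ and $G_t[f]\in\mathcal C$;
- $G_t[f]=0$ and the residuals in window $t$ are affinely independent.

Put $p_\beta(w)=\sum_{i=1}^k\beta_iw^i$ and $A=p_{\alpha^*}$. For $|w|=1$, define
$$\phi_w(\beta)=\operatorname{Re}\big(p_\beta(w)\overline{A(w)}\big),\qquad \phi_0(\beta)=-p_\beta'(1).$$

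**Lemma 2.** All zeros of $A$ lie in the open unit disc, and $A'(1)>0$. Every dense subset of the unit circle contains points $w_1,\dots,w_J$, $J\ge1$, such that $\phi_0+\sum_jc_j\phi_{w_j}\in\mathcal C$ for some $c_j>0$.

*Proof.* We first use the classical Eneström–Kakeya argument. With $c=|\alpha_1^*|$, we have $A(-w)=(-1)^kw(c+mw+\dots+mw^{k-1})$, and
$$(1-w)(c+mw+\dots+mw^{k-1})=c+(m-c)w-mw^k.$$
For $|w|\ge1$, the inequality $|c+(m-c)w|\le m|w|^k$ is strict unless $w=1$. Since $A(-1)\ne0$, all zeros of $A$ lie in the open disc. As $A(1)=1$, the real number $A'(1)$ is the sum of $1/(1-w)$ over these zeros, and is positive.

Now let $\beta\in H$ satisfy $\phi_0(\beta)\ge0$ and $\phi_w(\beta)\ge0$ on the dense set. The function $R(\zeta)=p_\beta(1/\zeta)/A(1/\zeta)$ is analytic on the closed unit disc and real on the real axis. Its real part is nonnegative on the circle, hence in the disc. Also $R(1)=0$ and $R'(1)=\phi_0(\beta)\ge0$.

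Harnack's inequality gives $R(r)\ge\frac{1-r}{1+r}R(0)$ for $0<r<1$, so $R'(1)\le-R(0)/2$. Hence $R(0)=0$. The minimum principle gives $R\equiv0$, that is, $\beta=0$.

By separation, the convex cone generated by $\phi_0$ and these $\phi_w$ is dense in the dual of $H$. It therefore meets $\mathcal C$. Since $\mathcal C$ is an open cone, we may make the coefficients positive and normalize that of $\phi_0$. ∎

**Lemma 3.** There are numbers $1<\rho_0<\rho$, an admissible map on amplifier and sensor states, and an initial value with the following properties.

(i) The map depends only on the amplifier coordinates. Along the scheduled run, the amplifier values have norm $\Theta(\rho^t)$ as $t\to\infty$.

(ii) The sensor residuals $f_t$ satisfy $\rho^{-2t}G_t[f]\in\mathcal C_0$ for all large $t$, where $\mathcal C_0\subset\mathcal C$ is compact.

(iii) There is a sequence of vectors $u_t=O(\rho_0^t)$ with $G_t[u]\in\mathcal C$ for all $t\ge3k$.

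*Proof.* **A growing complex mode.** For $z\in\mathbb C$ near $-1$, put $\lambda=1/A(1/z)$. Consider the scalar scheduled run $x_t=\lambda\tilde x_t$ with $x_0=1$. Its weights are constant for $t\ge3k$, so
$$\sum_{t\ge0}x_tw^t=\frac{N(w,\lambda)}{1-\lambda A(w)}$$
for a polynomial $N$ in two variables. Setting $\lambda=1$ gives $x_t\equiv1$, whence $N(1,1)=A'(1)\ne0$. Thus the rational function $N(w,1/A(w))$ has finitely many zeros.

Because the signs of $\alpha^*$ alternate, $|A(-1)|=L$ and $A'(-1)\ne0$, while $|A(w)|<L$ elsewhere in the closed unit disc. By continuity of polynomial roots, there is a punctured neighborhood $U$ of $-1$ such that, for $z\in U$,

- $|\lambda|<\gamma$ and $N(1/z,\lambda)\ne0$;
- $1/z$ is a simple zero of $1-\lambda A$, and all other zeros have modulus greater than one.

Partial fractions give $x_t=bz^t+O(1)$ with $b\ne0$. After rescaling $x_0$,
$$x_t=z^t+O(1),\qquad \tilde x_t=z^t/\lambda+O(1).\tag{3}$$

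**The desired residuals.** Choose $e^{\mathrm i\theta}\in U$ with $\theta/\pi$ irrational. Apply Lemma 2 to $\{e^{-\mathrm in\theta}:n\ge1\}$, obtaining $w_j=e^{-\mathrm in_j\theta}$ and $c_j$. For $\rho>1$, put $\delta_j=\sqrt{2Jc_j(\rho-1)}$. For $\sigma>1$, let $u_t^\sigma$ have the $4J$ coordinates
$$\sigma^t\big(1+\delta_j\operatorname{Re}(\zeta e^{\mathrm in_j\theta t})\big),\qquad 1\le j\le J,\quad\zeta\in\{\pm1,\pm\mathrm i\}.$$
Summing over $\zeta$ gives $G_t[u^\sigma]=\sigma^{2t}\Phi_\sigma$ for $t\ge3k$, where
$$\Phi_\sigma(\beta)=4JA(1/\sigma)p_\beta(1/\sigma)+2\sum_j\delta_j^2\operatorname{Re}\big(p_\beta(w_j/\sigma)\overline{A(w_j/\sigma)}\big).$$
Since $p_\beta(1)=0$,
$$\frac{\Phi_\rho}{4J(\rho-1)}\longrightarrow\phi_0+\sum_jc_j\phi_{w_j}\in\mathcal C\qquad(\rho\downarrow1).$$
Fix $\rho$ so close to one that $\Phi_\rho\in\mathcal C$, $z=\rho e^{\mathrm i\theta}\in U$, and $\delta_jn_j^2\le1$ for all $j$. Keeping the $\delta_j$ fixed, choose $\rho_0\in(1,\rho)$ with $\Phi_{\rho_0}\in\mathcal C$. Then $u=u^{\rho_0}$ proves (iii).

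**The amplifier.** Choose $Q\ge3$ with $|\lambda|\le\gamma\cos(\pi/Q)$, and put $\omega=e^{2\pi\mathrm i/Q}$. Encode $x\in\mathbb C$ by the $Q$ values $\operatorname{Re}(\omega^lx)$. Every $b$ with $|b|\le\gamma\cos(\pi/Q)$ lies in the convex hull of the points $\gamma\omega^l$. Hence $\operatorname{Re}(bx)$ is a combination of the encoded values with nonnegative coefficients of sum $\gamma$.

Give state $l$ such a combination for $b=\lambda\omega^l$, and start from the encoding of $x_0$. The scheduled run then encodes $x_t$, and has the growth claimed in (i).

**The sensors.** For each pair $(j,\zeta)$, define a positively homogeneous function on $\mathbb C$ by
$$h(se^{\mathrm i\varphi})=s\big(1+\delta_j\operatorname{Re}(\eta e^{\mathrm in_j\varphi})\big),\qquad \eta=\frac{\zeta(|\lambda|^{-1}-1)}{|\lambda|^{-1}e^{-\mathrm in_j\arg\lambda}-1}.$$
We have $|\eta|\le1$. On the unit circle, $h\ge0$ and $h+\partial_\varphi^2h\ge0$, so $h$ is convex. Direct substitution gives
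$$h(z^t)-h(z^t/\lambda)=-(|\lambda|^{-1}-1)\,u_t^\rho(j,\zeta).$$

Given $\varepsilon>0$, choose a maximum $\hat h$ of finitely many linear functions with $|\hat h(x)-h(x)|\le\varepsilon|x|$. Give sensor $(j,\zeta)$ the function $\max\{0,\kappa\hat h(x)-1\}$ and initial value zero. A small common $\kappa>0$ makes these functions admissible.

A sensor's residual at time $t\ge1$ is its function at $x_t$ minus its function at $\tilde x_t$. By (3),
$$f_t=-\kappa(|\lambda|^{-1}-1)u_t^\rho+O(\kappa\varepsilon\rho^t)+O(1).$$
Since $\Phi_\rho$ lies in the open cone $\mathcal C$, a sufficiently small $\varepsilon$ gives (ii). ∎

### 4.2 Controlling the initial steps

The first two phases of (2) allow a monotone convex map to recognize the current time.

**Lemma 4.** Let $T\ge3k$, and let $g_0,\dots,g_T\in\mathbb R^d$ have positive entries. There are an admissible map on $T+1$ clock states and $d$ controller states, and an initial value, such that along the scheduled run:

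(i) the controller residual is $-g_t$ for $t\le T$;

(ii) all residuals vanish for $t>T$.

The map depends only on the clock coordinates. The clock depends on the $g_t$ only through an upper bound on their entries.

*Proof.* Let $y^{(s)}\in\mathbb R^{\{0,\dots,T\}}$ be the $s$th unit vector for $s\le T$, and zero for $s>T$. Let $\tilde y^{(s)}$ be the scheduled mixed points of this sequence. For $1\le t\le T$, we construct a function $d_t$ with
$$d_t(\tilde y^{(s)})=\mathbf 1\{s=t\},\qquad d_t(y^{(s)})=\mathbf 1\{s=t-1,\ t<k\}.\tag{4}$$
It will be the positive part of an affine function of $y_0,\dots,y_{t-1}$ with nonnegative coefficients and a negative constant term.

For $t<k$, take $d_t=\max\{0,2y_{t-1}-1\}$. Every weight on iterate $t-1$ after step $t$ is nonpositive, so (4) holds.

For $k\le t<2k$, take $d_t=\max\{0,(y_{t-1}-\mu)/(m-\mu)\}$. Iterate $t-1$ receives weight $m$ at step $t$. It leaves the window before the third phase, so its later weights are at most $\mu$.

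For $t\ge2k$, choose $q\in(0,1)$ so close to one that $\sum_iq^{i-1}\alpha_i<\mu$ for all three vectors in (2). Put
$$\ell_t(y)=\sum_{j\le t-k}q^{t-k-j}y_j.$$
This is at most one at every $y^{(s)}$. For $s\ge k$, writing $r=k-t+s$, we have
$$\ell_t(\tilde y^{(s)})=\sum_{i\ge\max\{r,1\}}q^{i-r}\alpha_i^{(s)}.$$
The value is zero for $s>t$, and $\alpha_k^{(t)}\in\{\mu,m\}$ for $s=t$. For $s<t$, it is strictly smaller than $\alpha_k^{(t)}$:

- If $r\le1$, it is less than $\mu$ by the choice of $q$.
- If $2\le r<k$ and $s<3k$, it is negative or equals $\mu q^{k-r}<\mu$.
- If $2\le r<k$ and $s\ge3k$, it is an alternating sum of at least two terms of sizes $m,mq,\dots$. It is therefore less than $m=\alpha_k^{(t)}$.

Choose $\tau_t\in[1,\alpha_k^{(t)})$ above these finitely many values. Then $d_t=\max\{0,(\ell_t-\tau_t)/(\alpha_k^{(t)}-\tau_t)\}$ satisfies (4).

Let clock state $t$ store $a_ty_t$, and give it the function $a_td_t(y)$, with $d_0=0$. Put $h_t=g_t$ for $t\ge k-1$ and $h_t=g_t+\dots+g_{k-1}$ for $t<k-1$. Give the controller the coordinatewise maximum $\max_th_td_t(y)$. Choosing $a_T,a_{T-1},\dots,a_0$ successively large makes the map admissible.

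Start from $y^{(0)}$ and $h_0$. By (4), the clock follows $y^{(t)}$, and the controller has value $h_t$ for $t\le T$ and zero afterwards. Its residual is $h_{t+1}-h_t$ for $t<k-1$ and $-h_t$ for $k-1\le t\le T$. Both equal $-g_t$. ∎

**Lemma 5.** There are constants $C,\eta_0>0$ and a sequence $(u_t)_{t\ge2k}$ in a finite-dimensional Euclidean space, with $G_t[u]\in\mathcal C$ for $t\ge3k$, that have the following property. For any functionals $F_k,\dots,F_{3k-1}$ on $H$ of norm less than $\eta_0$, one can choose $u_0,\dots,u_{2k-1}$ such that

(i) $G_t[u]=-F_t$ and window $t$ of $u$ is linearly independent, for $k\le t<3k$;

(ii) $\|u_t\|_\infty\le C\rho_0^t$ for all $t\ge0$.

*Proof.* Start from the sequence in Lemma 3(iii). Perturb $u_{2k},\dots,u_{3k-2}$ slightly in new coordinates to make them linearly independent. Since $\mathcal C$ is open, $G_t[u]\in\mathcal C$ still holds for $t\ge3k$.

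Proceed backwards through $t=3k-1,\dots,k$. Write $F_t(\beta)=\sum_ib_i\beta_i$ with $b\in H$, and abbreviate $\alpha=\alpha^{(t)}$. We seek a vector $\tilde u$ with
$$\langle\tilde u,u_{t-i}\rangle=\kappa-b_i\quad(1\le i<k),\qquad \|\tilde u\|_2^2=\kappa-\sum_{i=1}^k\alpha_ib_i.$$
The first conditions determine its projection onto the span of $u_{t-1},\dots,u_{t-k+1}$. If $b=0$, this projection has squared norm $O(\kappa^2)<\kappa$ for small $\kappa>0$. Adding a positive multiple of a new coordinate vector then gives the required norm.

As $\alpha_k\ne0$, we can define $u_{t-k}$ by $\sum_i\alpha_iu_{t-i}=\tilde u$. Taking the inner product with $\tilde u$ yields $\langle\tilde u,u_{t-k}\rangle=\kappa-b_k$. Hence $G_t[u]=-F_t$, and the new coordinate gives linear independence.

Fix the $2k$ values of $\kappa$ used when all $F_t$ vanish. The construction remains defined and continuous for all sufficiently small $F_t$. This gives $\eta_0$ and the uniform bound (ii). ∎

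### 4.3 The exact threshold

**Theorem 2.** Let $k\ge2$, $m>1$ and $1/L<\gamma<1$. There are a finite MDP with a unique optimal policy, an initial value and a number $\rho>1$ such that A2VI with the Euclidean norm and the boxing constraint has a unique minimizer in (1) at every step, and
$$\liminf_{t\to\infty}\rho^{-t}\|v^{(t)}-v^*\|_\infty>0.$$
Consequently $\gamma_c=1/L$ for the Euclidean norm.

*Proof.* Take the amplifier and sensors of Lemma 3. Choose $t_1\ge3k$ such that part (ii) of that lemma holds for $t\ge t_1$. With $u$ as in Lemma 5, we will apply Lemma 4 to the positive vectors
$$g_t=(D\mathbf 1+Su_t,\ D\mathbf 1-Su_t),\qquad D=2SC\rho_0^T,\quad 0\le t\le T.$$
The controller's contribution to $G_t$ is $2S^2G_t[u]$ for $t\le T+1$, because the terms containing $D$ cancel. It is $O(S^2\rho_0^{2T})$ for $T+1<t\le T+k$, and zero afterwards. For $t\ge3k$ it does not depend on $u_0,\dots,u_{2k-1}$, which we choose last.

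First choose $S$ so large that
$$\|G_t[f]\|<S^2\eta_0\quad(k\le t<3k),\qquad 2S^2G_t[u]+G_t[f]\in\mathcal C\quad(3k\le t<t_1).$$

Next choose $T>t_1$. For $t_1\le t\le T+1$, the sensor and controller contributions both lie in $\mathcal C$. For $t>T+1$, their sum lies in $\mathcal C$ once $T$ is large, since $\rho_0<\rho$ and $\mathcal C_0$ is compact. After division by $\rho^{2t}$, all but finitely many of these sums lie in $\mathcal C_0$. Thus the normalized sums for $t\ge3k$ lie in one compact subset of $\mathcal C$.

Now fix the clock, using the upper bound $2D$. Let $e_t=O(\rho^t)$ be the joint residual of the amplifier and the clock. Form an MDP by Lemma 1 from one amplifier, one clock, and $W$ identical copies of every sensor and controller state. No coordinate of the map depends on the copied states, so copying leaves the scheduled run unchanged. The total functional divided by $W$ is the sum considered above plus $W^{-1}G_t[e]$. For large $W$ it lies in $\mathcal C$ for every $t\ge3k$.

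Finally, increase $W$ so that the functionals
$$F_t=\frac{G_t[f]+W^{-1}G_t[e]}{2S^2},\qquad k\le t<3k,$$
have norm less than $\eta_0$, and choose $u_0,\dots,u_{2k-1}$ by Lemma 5. For $k\le t<3k$, the total functional now vanishes and the residuals in the window are affinely independent.

Hence (2) is the unique solution of (1) at every step, and by induction A2VI follows the scheduled run. Lemma 3(i) gives the growth. Together with Theorem 1(i), this gives $\gamma_c=1/L$. ∎

For example, at $\gamma=0.9$, divergence is possible for $k=2$ whenever $m>19/18$, and for $k\ge3$ whenever $m>1$.

## 5 Theoretical analysis in an arbitrary norm

Copying states has no effect on the sup norm, so we need a different construction. We make the minimum in (1) equal to zero at every step. The minimizer is then the same for all norms.

**Theorem 3.** For each $k\ge3$ there is a constant $C_k$ with the following property. For every $\gamma\in(0,1)$, there are an MDP with $3k+1$ states and a unique optimal policy, and an initial value, such that A2VI satisfies
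$$v^{(t+2k)}=v^{(t)}\ne v^*\qquad(t\ge k).$$
This holds for every norm in (1), both without constraints and under the boxing constraint with any $m\ge C_k/\gamma^2$. The minimizer is unique at every step.

*Proof.* A map that is admissible for one discount factor is admissible for all larger ones. After enlarging $C_k$, it therefore suffices to treat $\gamma\le\gamma_k$, for a small constant $\gamma_k\le1/3$. All implicit constants depend only on $k$. Let $M\ge100$ be a parameter.

**The weights.** Define nodes $x_t=3\gamma^{t-1}$ for $0\le t<k$. For $t\ge k$, let $x_t$ be $2k$-periodic, with $2k$ distinct values independent of $\gamma$. Take these *periodic nodes* in $(5,6)$ if $t\equiv0$, in $(3,4)$ if $t\equiv1$, and in $(1,2)$ otherwise, where congruences are modulo $k$. Put $\psi(x)=x^2$ on $[0,7]$ and $\psi(x)=14x-49$ for $x\ge7$.

In a given window, let $X_0$ and $X_1$ be the nodes with indices congruent to $0$ and $1$. Let $X_2$ be the mean of the other $k-2$ nodes. We describe a weight vector by three numbers, with the third shared equally among these $k-2$ nodes. Set
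$$\kappa=\frac{X_1-X_2}{X_0-X_2},\qquad \beta=(\kappa,-1,1-\kappa),\qquad a=\frac{(0,-X_2,X_1)}{X_1-X_2}.$$
Using a dot for summation over the window, we have $\beta\cdot1=\beta\cdot x=a\cdot x=0$ and $a\cdot1=1$.

Subtract from $\psi$ its tangent at $X_1$. At every other node of the window, the remainder lies between $1$ and $14|x-X_1|$. Since $\kappa(X_0-X_1)\le4$, this gives $\beta\cdot\psi(x)=\Theta(1)$. Also $|a\cdot\psi(x)|\le48$. Define
$$\alpha^{(t)}=a+\frac{M-a\cdot\psi(x)}{\beta\cdot\psi(x)}\,\beta.$$
Then
$$\alpha^{(t)}\cdot1=1,\qquad\alpha^{(t)}\cdot x=0,\qquad\alpha^{(t)}\cdot\psi(x)=M.\tag{5}$$
For $t>k$, both $\kappa$ and $1-\kappa$ are at least $1/6$. For $t=k$, we have $\kappa=\Theta(\gamma)$ and $1-\kappa\ge2/3$. Thus the weight on $X_1$ is negative and the others are positive. All have size $\Theta(M)$, except the weight on $x_0$, which is $\Theta(\gamma M)$.

**The residuals.** Let $\mathcal K$ be the space of real sequences $(g_t)_{t\ge0}$ with $\sum_i\alpha_i^{(t)}g_{t-i}=0$ for all $t\ge k$. All weights are nonzero, so any $k-1$ consecutive terms can be prescribed and determine the sequence. In particular, $\dim\mathcal K=k-1$.

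By (5), $\mathcal K$ contains $(x_t)$ and $(M-\psi(x_t))$. It also contains the $(k-3)$-dimensional space of $k$-periodic sequences that vanish for $t\equiv0,1$ and sum to zero over a period. These are independent, because a nonzero combination of $x$ and $M-x^2$ cannot vanish at the two positive points $x_k$ and $x_{2k}$. They therefore span $\mathcal K$, and every sequence in $\mathcal K$ is $2k$-periodic for $t\ge k$.

Define an admissible map $\Gamma_0$ as follows. A source state with value $x$ has the function $\gamma x$. For each of the $3k-1$ nodes $\xi\ne x_0$, a state $\xi$ has the function $\varphi_\xi(x)=\gamma(x-\xi)_+$. Let $g^\xi\in\mathcal K$ be determined by
$$g_t^\xi=\varphi_\xi(x_{t-1})-\varphi_\xi(x_t),\qquad1\le t<k.$$
Define $v^{(t)}$ to have source value $x_t$ and $v^{(t)}(\xi)=\varphi_\xi(x_t)+g_t^\xi$. Then $v^{(t)}=\Gamma_0(v^{(t-1)})$ for $1\le t<k$. The residual coordinates are $-(1-\gamma)x_t$ and $-g_t^\xi$, which all lie in $\mathcal K$.

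The matrix $(g_t^{x_j})_{1\le t,j<k}$ is triangular with positive diagonal, so the residual coordinates span $\mathcal K$. The restriction of $\mathcal K$ to window $t$ is the hyperplane orthogonal to $\alpha^{(t)}$. Hence $\alpha^{(t)}$ is the only weight vector of sum one that cancels the residuals in that window.

For $1\le t<k$, the definition gives $g_t^\xi-x_t=O(\gamma)$. The recursion defining $\mathcal K$ has bounded weight ratios in all windows after the first. It propagates this estimate through one period, and hence to all $t\ge1$. Window $k$ then gives $g_0^\xi-x_0=O(1)$. For small $\gamma_k$, uniformly in $M$, we obtain
$$0<v^{(t)}<7\ \text{ coordinatewise for }t\ge k,\qquad\|v^{(t)}\|_\infty=O(1/\gamma)\ \text{ for }t\ge0.\tag{6}$$

For $t\ge k$, the mixed point has source value zero and $\tilde v^{(t)}(\xi)=\alpha^{(t)}\cdot\varphi_\xi(x)$. Thus $\Gamma_0(\tilde v^{(t)})=0$. It remains to add actions that send $\tilde v^{(t)}$ to $v^{(t)}$ without changing the map at any iterate. By periodicity, only $k\le t<4k$ need be considered.

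**Separating the mixed points.** For $k\le t<4k$, let $S_t$ be the set of periodic nodes in window $t$. These sets are distinct. Those with fewer than $k$ elements form the chain $\emptyset=S_k\subset\dots\subset S_{2k-1}$. So for $t>k$ we can choose $\xi_t\in S_t$ outside every $S_s\subsetneq S_t$.

Choose constants $0<c\le C$ such that all weights on periodic nodes have size between $cM$ and $CM$. Let $\epsilon_\xi$ be the sign of the weight on $\xi$, which is the same in every window. Choose a smooth function $\chi_t$ with compact support in $(1,2)\cup(3,4)\cup(5,6)$ whose values at the periodic nodes are
$$\chi_t(\xi)=\begin{cases}\epsilon_\xi,&t>k\text{ and }\xi=\xi_t,\\ -(C/c)\epsilon_\xi,&\xi\notin S_t,\\ 0,&\text{otherwise}.\end{cases}$$
It vanishes at $x_0,\dots,x_{k-1}$, and it does not depend on $\gamma$ or $M$.

For $t>k$, the number $\alpha^{(s)}\cdot\chi_t(x)$ is at least $cM$ if $s=t$, zero if $S_s\subsetneq S_t$, and nonpositive if $S_s\not\subset S_t$. For $t=k$, it is zero if $s=k$ and at most $-CM$ otherwise. In both cases, the value at $s=t$ is nonnegative and exceeds all the others by at least $cM$.

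Fix a constant $\delta>0$ such that every $\psi+\delta\chi_t$ is convex. Its slopes then lie in $[0,14]$. Its piecewise linear interpolant at $0$ and all the nodes has the form
$$c_tx+\sum_{\xi\ne x_0}c_{t,\xi}(x-\xi)_+,\qquad c_{t,\xi}\ge0,\quad\sum_\xi c_{t,\xi}\le14.$$
Put $D_t(v)=\sum_\xi c_{t,\xi}v(\xi)$. By (5), $D_t(\tilde v^{(s)})=\gamma M+\gamma\delta\,\alpha^{(s)}\cdot\chi_t(x)$. Therefore, for distinct $s,t\in\{k,\dots,4k-1\}$,
$$D_t(\tilde v^{(t)})\ge\gamma M,\qquad D_t(\tilde v^{(t)})-D_t(\tilde v^{(s)})\ge c\delta\gamma M.\tag{7}$$

**Closing the cycle.** For each state $\sigma$ and each $k\le t<4k$, add to the maximum the function
$$v\mapsto v^{(t)}(\sigma)+\frac\gamma{14}\big(D_t(v)-D_t(\tilde v^{(t)})\big).$$
Its coefficients are nonnegative with sum at most $\gamma$, and its value at $\tilde v^{(t)}$ is $v^{(t)}(\sigma)>0$. By (6) and (7), it is at most $7-c\delta\gamma^2M/14$ at the other mixed points in (7). At the origin and at every iterate, it is at most $O(1)-\gamma^2M/14$.

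Take $M=R/\gamma^2$, with a constant $R$ large enough to make both bounds negative. The resulting map $\Gamma$ is admissible. Since $\Gamma_0$ is nonnegative at all these points, $\Gamma$ agrees with $\Gamma_0$ at every iterate, and $\Gamma(\tilde v^{(t)})=v^{(t)}$ for all $t\ge1$.

The weights are $O(\gamma^{-2})$, so they are feasible for a suitable $C_k$. They are the unique minimizers in every norm. Hence A2VI generates the sequence $v^{(t)}$, which is periodic and nonzero for $t\ge k$. Lemma 1 gives the MDP with $3k+1$ states. ∎

**Corollary 1.** For the sup norm, $k\ge3$ and $m>1$,
$$\frac1{2\sqrt{L+1}}\le\gamma_c\le\sqrt{C_k/m}.$$
Thus $\gamma_c=\Theta(m^{-1/2})$ for fixed $k$. For the unconstrained algorithm with $k\ge3$, $\gamma_c=0$ in every norm.

*Proof.* For $\gamma\le1/(2\sqrt{L+1})$, Theorem 1(ii) gives $q\le3/4$. The remaining claims follow from Theorem 3. ∎

The restriction $k\ge3$ is necessary. By Theorem 1(iii), sup-norm A2VI with $k=2$ converges for every $\gamma<1/3$, even without constraints.

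## 6 Related work

The closest work on MDPs is [4]. All our examples have a unique optimal policy. Theorem 3 thus shows that the local assumption in Theorem 1 of [4] cannot be dropped when $k\ge3$ and $m\ge C_k/\gamma^2$. Geist and Scherrer [3] studied Anderson mixing for VI experimentally, and Sun et al. [5] analyzed it for smooth Bellman-type operators. Bounded weights are a standard hypothesis in the local theory [6]. The argument in Theorem 1(i) is the usual one for nonnegative weights [7].

The closest counterexamples concern the classical Anderson update, which mixes the images of the iterates. Mai and Johansson [8] found a scalar contraction on which it approaches a four-cycle. Lerman and Zhang [9] obtained divergence from particular choices among nonunique minimizers. Quartz, Liu and De Sterck [10] determined the sharp contraction threshold $(3+2\sqrt5)/11$ for two stored iterates in Hilbert space. For three or more, they constructed divergent examples at every positive contraction constant. The idea of cancelling the residuals exactly in every window, which we use in Section 5, appears in their construction.

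Those results use unconstrained weights, and their maps are not required to be Bellman operators. Our results concern the update order of A2VI on finite MDPs, and they quantify the protection given by a bound on the weights. The strategy of prescribing a run and then constructing a problem that produces it is familiar from GMRES [11].

Safeguards restore global convergence for several variants of Anderson acceleration [12, 13]. The lower bounds in [14, 15] limit the speed of accelerated VI, whereas ours concern whether it converges.

## 7 Conclusion

We have shown that A2VI with the boxing constraint, $m>1$, has critical discount factor exactly $1/L$ in the Euclidean norm. In the sup norm it has order $m^{-1/2}$ for fixed $k\ge3$. The examples use specially chosen initial values and exact arithmetic, and we give no bound on the number of states in Theorem 2. The endpoint $\gamma=1/L$ and the exact sup-norm threshold remain open.
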